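# A Short Convergence Proof for Nonsmooth H∞ Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract—** We give an elementary proof that every accumulation point of the first-order H∞ synthesis algorithms of Apkarian and Noll is critical. As in their analysis, the closed loop is stable and depends smoothly on the controller parameters. The proof rests on one two-sided estimate for the largest eigenvalue, with constants independent of the frequency mesh. For variant II, with backtracking, we assume only that refinement drives the discretization error to zero. For variant I we assume bounds on mesh size and error at each refinement level. We also assume either the uniform descent property used in the original proof or a rate condition that mesh bisection satisfies. An example shows that variant I, with an arbitrary admissible line search, can fail when neither alternative holds.

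**Index Terms—** H∞ synthesis, nonsmooth optimization, maximum eigenvalue, enlarged subdifferential, semi-infinite programming, global convergence.

## I. INTRODUCTION

This paper concerns the convergence of two algorithms for H∞ synthesis with a structured controller, due to Apkarian and Noll [1]. Both compute a step on a finite frequency mesh, and refine the mesh if the true objective decreases too little. Variant I selects its direction by weighing eigenvalue gaps, and variant II minimizes a local model. The main result of [1] is that, from any starting point, all accumulation points of the iterates are critical.

The original proof follows the spectrum through limits in which eigenvalues merge. For variant I it imports a descent theorem from [3], [4] and proves semicontinuity of a gap-weighted criticality measure. For variant II it dualizes the tangent program and proves continuity of its value by regrouping eigenspaces. It also needs continuity of the solution, whose proof is omitted. A further construction passes from finite meshes to the frequency axis.

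None of these steps is needed here. We bound the increment of the objective on both sides by the support function of the enlarged subdifferential. The lower bound turns one descent step at a noncritical point into a good trial vector for all nearby tangent programs. The upper bound turns the solution of a tangent program into a decrease of the objective. No limit of eigenspaces, multipliers or directions is taken, and only the definition of the Clarke subdifferential is used.

Several other convergence analyses are available. The approach of [1] is extended to multidisk problems in [6]. The bundle methods of [7], [8] and the recent descent methods of [9]–[11] compute different steps, so their theorems do not cover the algorithms of [1]. Short proofs are known for methods whose model is uniformly accurate to first order [12], [13]. They suggest the pattern followed here, but the model of [1] lacks that accuracy (Example 1). We know of no earlier simplification of the proof for the algorithms of [1] themselves.

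The ingredients have classical origins. The enlarged subdifferential is due to Cullum, Donath and Wolfe [2] and Oustry [3], and our lower bound restates its inclusion in the ε-subdifferential. The upper bound is an elementary quadratic residual bound, of the kind studied in [14], [15]. Related estimates involving the gap between consecutive eigenvalues appear in [3], [16]. Deducing criticality from locally uniform decrease is Polak's argument [5], also used in [1]. Our contribution is to apply the two bounds at a *fixed distance from the top eigenvalue*, which makes the continuity analysis unnecessary.

Section II states the problem and Section III proves the basic estimate. Section IV treats the two steps, proves the convergence theorem and discusses its hypotheses on the meshes.

## NOTATION

We write $\mathbb S_m$ for the Hermitian $m\times m$ matrices, $\lambda_1$ for the largest eigenvalue and $\|\cdot\|$ for the spectral norm. The Euclidean norm of a vector and the cardinality of a set are both written $|\cdot|$.

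A point $x$ is *critical* for a locally Lipschitz function $f$ if $0\in\partial f(x)$, where $\partial f$ is the Clarke subdifferential [17]. By definition, this means that
$$\limsup_{y\to x,\ s\downarrow0}\frac{f(y+se)-f(y)}{s}\ge0\qquad\text{for every direction }e.$$

## II. H∞ SYNTHESIS

Let $x\in\mathbb R^n$ collect the free controller parameters. As in [1, Sec. VI], the closed-loop transfer function $\mathcal G(x,s)$ is taken to be stable for every $x$. With $\mathcal F(x,\omega)=\mathcal G(x,j\omega)^H\mathcal G(x,j\omega)\in\mathbb S_m$, the problem is to minimize
$$f(x)=\|\mathcal G(x)\|_\infty^2=\max_{\omega\in\mathbb R\cup\{\infty\}}\lambda_1(\mathcal F(x,\omega)).$$
We assume that the maximum is attained, and call the maximizing frequencies *peaks*. There may be infinitely many.

The proof applies to any Hermitian-valued $\mathcal F$ that is smooth in the following sense. There is a continuous function $L(x)\ge1$ such that, for all $x$, $\omega$ and $|h|\le1$,
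$$
\begin{gathered}
\|\mathcal F(x,\omega)\|\le L(x),\qquad \|\mathcal F'(x,\omega)h\|\le L(x)|h|,\\
\|\mathcal F(x+h,\omega)-\mathcal F(x,\omega)-\mathcal F'(x,\omega)h\|\le L(x)|h|^2 .
\end{gathered}\tag{1}
$$
The prime denotes the derivative in $x$. These bounds hold whenever $\mathcal G:\mathbb R^n\to\mathbf H_\infty$ has a locally Lipschitz derivative. They imply that $f$ is locally Lipschitz.

A *mesh* is a nonempty finite set $\Omega$ of frequencies. Put
$$\mathcal F_\Omega(x)=\operatorname{diag}\big(\mathcal F(x,\omega):\omega\in\Omega\big),\qquad f_\Omega=\lambda_1\circ\mathcal F_\Omega\le f .$$
The map $\mathcal F_\Omega$ satisfies (1) with the same $L(x)$. A mesh is *exact at $x$* if it contains a peak at $x$, so that $f_\Omega(x)=f(x)$.

The parameters $\sigma>0$, $R\ge1$ and $\tau_1,\tau_2\in(0,1)$ are fixed throughout.

## III. ENLARGED SUBDIFFERENTIALS

Fix $x$ and $\Omega$. For $\epsilon\ge0$, let $E_\epsilon$ be the span of the eigenvectors of $\mathcal F_\Omega(x)$ with eigenvalue at least $f_\Omega(x)-\epsilon$. The *enlarged subdifferential* $C_\epsilon$ is the convex hull of the gradients at $x$ of the functions $u^H\mathcal F_\Omega(\cdot)u$, for unit vectors $u\in E_\epsilon$. In [1] it is written $\delta_\epsilon f_\Omega(x)$. Its support function is
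$$p_\epsilon(h)=\max_{g\in C_\epsilon}g^Th=\max_{u\in E_\epsilon,\ |u|=1}u^H[\mathcal F_\Omega'(x)h]u .$$

**Lemma 1.** *For $L\ge L(x)$ and $|h|\le1$,*
$$f_\Omega(x+h)-f_\Omega(x)\ \ge\ p_\epsilon(h)-\epsilon-L|h|^2\qquad(\epsilon\ge0),\tag{2}$$
$$f_\Omega(x+h)-f_\Omega(x)\ \le\ p_\epsilon(h)+(L+4L^2/\epsilon)|h|^2\qquad(\epsilon>0).\tag{3}$$

*Proof:* Put $X=\mathcal F_\Omega(x)-f_\Omega(x)I\preceq0$, $D=\mathcal F_\Omega'(x)h$ and $p=p_\epsilon(h)$. By (1), the left side differs from $\lambda_1(X+D)$ by at most $L|h|^2$. A unit vector $u\in E_\epsilon$ attaining $p$ has $u^H(X+D)u\ge p-\epsilon$. This gives (2).

For (3), split an arbitrary unit vector as $u=u_1+u_2$, with $u_1\in E_\epsilon$ and $u_2\perp E_\epsilon$. Then $u^HXu\le-\epsilon|u_2|^2$. The matrix $A=D-pI$ satisfies $u_1^HAu_1\le0$ and $\|A\|\le2L|h|$, so
$$u^HAu=u_1^HAu_1+u_1^HAu_2+u_2^HAu\le4L|h|\,|u_2| .$$
Hence $u^H(X+D)u-p\le4L|h|\,|u_2|-\epsilon|u_2|^2\le4L^2|h|^2/\epsilon$. ∎

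The lower bound supplies a single vector that serves all nearby points and all exact meshes.

**Lemma 2.** *Let $\bar x$ be noncritical. There are a closed ball $V$ around $\bar x$, a number $c\in(0,1]$ and a vector $v$ with $|v|\le1$ such that*
$$p_\epsilon(v)-\epsilon+\tfrac\sigma2|v|^2\le-2c\tag{4}$$
*for every $x\in V$, every mesh exact at $x$, and every $\epsilon\ge0$.*

*Proof:* Let $L$ bound $L(x)$ near $\bar x$. Since $\bar x$ is noncritical, $f$ decreases at a linear rate along some ray from $\bar x$. A short vector $v$ in that direction satisfies
$$f(\bar x+v)-f(\bar x)+(L+\tfrac\sigma2)|v|^2<0 .$$
By continuity, this expression stays below some $-2c$, with $0<c\le1$, when $\bar x$ is replaced by any $x$ in a small ball $V$. Exactness gives $f_\Omega(x+v)-f_\Omega(x)\le f(x+v)-f(x)$. Now apply (2). ∎

## IV. FIRST-ORDER DESCENT

Given $x$ and a mesh $\Omega$ exact at $x$, each variant either stops or produces a direction $h$ and a step length $t$. The *predicted* and *actual* changes are
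$$\pi=f_\Omega(x+th)-f(x),\qquad \alpha=f(x+th)-f(x).$$
Let $\mu_1>\dots>\mu_r$ be the distinct eigenvalues of $\mathcal F_\Omega(x)$, and put $\epsilon_i=\mu_1-\mu_i$. The space $E_\epsilon$ is constant for $\epsilon_i\le\epsilon<\epsilon_{i+1}$, where $\epsilon_{r+1}=\infty$.

### A. Steps from eigenvalue gaps

Variant I [1, Sec. VI-C] uses the quantities
$$\Delta_i=\mu_i-\mu_{i+1},\qquad d_i=\operatorname{dist}(0,C_{\epsilon_i}),\qquad M=\max_i\Delta_id_i^2 .$$
The gap below the last eigenvalue is left undefined in [1], and we set $\Delta_r=1$.

The method stops if $M=0$. Otherwise it takes an index $i$ attaining $M$ and the direction $h=-g_i/d_i$, where $g_i$ is the shortest vector in $C_{\epsilon_i}$. It may then use any *admissible* step, meaning any $t\in(0,R]$ with
$$\pi\le-\kappa(x)M .\tag{5}$$
Here $\kappa$ is any fixed positive continuous function for which such steps exist.

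**Lemma 3.** *(a) If $M>0$ and $\kappa(x)=1/(80L(x)^2)$, one of $t=1,\frac12,\frac14,\dots$ is admissible.*

*(b) For $V$ as in Lemma 2, there is $\delta>0$ such that $M>0$ and $\pi\le-\delta/|\Omega|$ for all $x\in V$, all meshes exact at $x$ and all admissible steps.*

*Proof:* (a) Write $L=L(x)$, so that $\Delta_i\le2L$ and $d_i\le L$. Take $\epsilon=\epsilon_i+\Delta_i/2$. Then $C_\epsilon=C_{\epsilon_i}$, and $p_\epsilon(h)=-d_i$ because $g_i$ is the projection of $0$ on this set. For $t\le1$, (3) gives
$$\pi\le-td_i+10L^2t^2/\Delta_i .$$
This is at most $-td_i/2$ when $t\le t_*=\Delta_id_i/(20L^2)$, and $t_*<1$. The dyadic step in $(t_*/2,t_*]$ therefore satisfies (5).

(b) Let $q$ be the last index with $\epsilon_q\le c$. For $i\le q$, (4) gives $g^Tv\le-c$ for all $g\in C_{\epsilon_i}$, so $d_i\ge c$. Also $\Delta_1+\dots+\Delta_q\ge c$, since this sum equals $\epsilon_{q+1}$ if $q<r$ and contains $\Delta_r=1$ if $q=r$. As $q\le m|\Omega|$, we get $M\ge c^3/(m|\Omega|)$. Take $\delta=(c^3/m)\min_V\kappa$. ∎

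### B. Steps from a local model

Variant II [1, Sec. VI-D] solves the tangent program
$$\theta=\min_h\ \max_{\epsilon\ge0}\ \big\{p_\epsilon(h)-\epsilon+\tfrac\sigma2|h|^2\big\}\ \le\ 0 .\tag{6}$$
The maximum is attained at one of the $\epsilon_i$, so this is program (19) of [1]. The method stops if $\theta=0$. Otherwise $h$ is the minimizer, and $t$ is the largest of $1,\frac12,\frac14,\dots$ for which
$$\pi<\tau_1t\theta .\tag{7}$$

**Lemma 4.** *(a) If $\theta<0$, then $|h|\le2L(x)/\sigma$ and the line search is finite.*

*(b) For $V$ as in Lemma 2, there is $\delta>0$ such that $\theta<0$ and $\pi\le-\delta$ for all $x\in V$ and all meshes exact at $x$.*

*Proof:* Suppose $\theta\le-2c<0$ and $L\ge L(x)$. Taking $\epsilon=0$ in (6) gives $-L|h|+\frac\sigma2|h|^2\le0$, so $|h|\le2L/\sigma$. Taking $\epsilon=(1-\tau_1)c$ gives
$$p_\epsilon(h)\le\theta+\epsilon\le\tau_1\theta-\epsilon .$$
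With this $\epsilon$, and for $t\le\sigma/(2L)$, (3) yields
$$\pi\le\tau_1t\theta-t\epsilon+(L+4L^2/\epsilon)(2L/\sigma)^2t^2 .$$
Thus (7) holds for all $t\in(0,t_0]$, where $t_0\in(0,1]$ depends only on $c,L,\sigma,\tau_1$. The line search ends with $t\ge t_0/2$, and then $\pi\le-\tau_1t_0c$.

For (a), take $c=-\theta/2$ and $L=L(x)$. For (b), inserting $v$ in (6) shows that $\theta\le-2c$ with the constant $c$ of Lemma 2, and we take $L=\max_VL(x)$. ∎

**Example 1. Accuracy of the model.** In the notation of the proof of Lemma 1, take $X=\operatorname{diag}(0,-a)$ and $D=\left[\begin{smallmatrix}0&a\\a&0\end{smallmatrix}\right]$, with $a>0$. Then $\max_\epsilon(p_\epsilon-\epsilon)=0$, whereas $\lambda_1(X+D)=(\sqrt5-1)a/2$. The error of the model in (6) can therefore be of the same order as the step. This is why we keep $\epsilon$ fixed while shortening the step. □

### C. The algorithm and its convergence

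The two variants share the following outer loop [1, Sec. VI-F].

**First-order algorithm**

1) At $x_k$, choose a mesh $\Omega_k$ that is exact at $x_k$.
2) Apply variant I or II. Unless it stops, obtain $h_k,t_k,\pi_k,\alpha_k$.
3) If $\alpha_k\le\tau_2\pi_k$, *accept*: put $x_{k+1}=x_k+t_kh_k$, increase $k$ and go to 1).
4) Otherwise *reject*: put $x_{k+1}=x_k$, choose $\Omega_{k+1}\supset\Omega_k$, increase $k$ and go to 2).

The *level* of an iteration is the number of rejections since step 1) was last executed. Variant II needs only the following condition on refinement.

**(A)** In an endless run of rejections, $f_{\Omega_k}\to f$ uniformly on bounded sets.

For variant I we use condition (B), together with either (C1) or (C2).

**(B)** There are numbers $N_\ell$, and for each bounded set $S$ numbers $\eta_\ell\to0$, such that every mesh used at level $\ell$ has $|\Omega|\le N_\ell$ and $f-f_\Omega\le\eta_\ell$ on $S$.

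**(C1)** For each noncritical $\bar x$ there is $\gamma>0$ with the following property. For every large $\ell$, the steps at level $\ell$ satisfy $\pi\le-\gamma$ on some neighborhood of $\bar x$, which may depend on $\ell$.

**(C2)** For each bounded set $S$, the numbers in (B) satisfy $N_\ell\eta_\ell\to0$.

Conditions (A), (B) and (C1) come from [1, Sec. VI-E], which works with a fixed increasing sequence of meshes. Its approximation axiom (iv) and Dini's theorem give (A) and (B). Condition (C1) is its descent axiom (iii) in the form used to prove Lemma 7 there, namely $\limsup(-\delta_k)<0$. Condition (C2) is an additional alternative that can be checked in advance.

**Theorem 1.** *Assume (1), and let $x_0$ be arbitrary. Run variant II under (A), or variant I under (B) and one of (C1), (C2). Then the algorithm can stop, or reject endlessly, only at a critical point. Every accumulation point of the iterates is critical.*

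*Proof:* Let $\bar x$ be noncritical, and take $V$ and $\delta$ from Lemmas 2–4. The algorithm does not stop in $V$. All trial points computed from $V$ lie in one bounded set $S$. Since $\pi_k<0$, a step is accepted exactly when
$$(f-f_{\Omega_k})(x_k+t_kh_k)\le(1-\tau_2)|\pi_k| .\tag{8}$$
We claim that, after shrinking $V$ if necessary, every iterate in $V$ is left after finitely many rejections, with a decrease of $f$ of at least some fixed $\delta'>0$.

In variant II we have $|\pi_k|\ge\delta$. By (A), (8) holds after finitely many rejections, and $\delta'=\tau_2\delta$ works.

In variant I we have $|\pi_k|\ge\delta/N_\ell$ at level $\ell$. Under (C2), choose $J$ with $\eta_J\le(1-\tau_2)\delta/N_J$. Under (C1), choose a large $J$ with $\eta_J\le(1-\tau_2)\gamma$, and shrink $V$ into the neighborhood belonging to $J$. In both cases (8) holds at level $J$ at the latest, and $\delta'=\tau_2\delta/\max_{\ell\le J}N_\ell$ works.

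The claim excludes endless rejection at $\bar x$. If $\bar x$ were an accumulation point, the nonincreasing sequence $f(x_k)$ would drop by $\delta'$ infinitely often. This is impossible, because a subsequence tends to $f(\bar x)$. ∎

For a single maximum eigenvalue function $\lambda_1\circ\mathcal F$, a one-point mesh gives $f_\Omega=f$ and no step is rejected. The theorem then covers both variants without further conditions.

### D. Choice of the meshes

The proof is complete. The two examples below explain the hypotheses for variant I.

**Example 2. Bisection.** Suppose $\mathcal G(x)$ has a state-space realization that is smooth in $x$, with Hurwitz state matrix. Put $\omega=\tan(\varphi/2)$, so that the frequency axis becomes a circle. Then $\|\partial_\varphi^2\mathcal F\|$ is bounded by some $K$ when $x$ ranges over a bounded set.

Let $(\varphi_0,u)$ maximize $u^H\mathcal Fu$ over all angles and unit vectors. The derivative of $u^H\mathcal Fu$ in $\varphi$ vanishes at $\varphi_0$. Hence, as is familiar from [18],
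$$\lambda_1(\mathcal F(x,\omega))\ge f(x)-\tfrac K2(\varphi-\varphi_0)^2 .$$
Start in step 1) with at most $N$ nodes, and at level $\ell\ge1$ adjoin the uniform dyadic grid of $2^\ell$ angles. We may take $N_\ell=N+2^\ell$ and $\eta_\ell=O(4^{-\ell})$. Thus (A), (B) and (C2) hold, and Theorem 1 applies to both variants.

When the peaks are finite in number, as assumed in [1], one may include all of them. The finite peaks are the real zeros of $\det(f(x)I-\mathcal F(x,\omega))$, a rational function of bounded degree, so their number is bounded independently of $x$. □

**Example 3. Condition (B) alone is insufficient.** Take
$$\mathcal G(x,s)=\frac{(1+x)+(1-x)s}{1+s},\qquad z=\frac{1-\omega^2}{1+\omega^2}\in[-1,1].$$
Then $\mathcal F=1+x^2+2xz$ and $f(x)=(1+|x|)^2$. Let $\kappa$ be as in Lemma 3(a), with maximum $\bar\kappa$ on $[\frac14,\frac12]$. Choose a power of two $a_0\le\frac12$ with $18\bar\kappa a_0\le1$, and put $a_\ell=2^{-\ell}a_0$. At level $\ell$, use the values of $z$ in $[-1+a_\ell,1]$ that are multiples of $a_\ell^2$, together with a current peak. These meshes satisfy (B).

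For $x\in[\frac14,\frac12]$ we have $d_i\le3$, $d_r=0$, and $\Delta_i\le a_\ell^2$ for $i<r$. Hence $0<M\le9a_\ell^2$, and $h=-1$. Two kinds of step are available.

- The step $t=2x$ has $\pi=-2xa_\ell\le-\bar\kappa M$ and $\alpha=0$. It is admissible and rejected at every level.
- Any prescribed $t\in(0,x)$ has $\alpha=\pi\le-2t$. It is admissible and accepted at all sufficiently high levels.

The line search can therefore lead variant I through the points $\frac14+2^{-i-2}$, $i=0,1,\dots$, whose limit $\frac14$ is noncritical.

Only finitely many levels are used at each point. Let the line search be exact at every other pair of point and level. The trial points $s_\ell(x)$ then satisfy $\limsup_\ell f(s_\ell(x))<f(x)$ for all $x\ne0$, which is the pointwise wording of axiom (iii) in [1]. So, when the line search is specified only by (5), that wording cannot replace the uniform form (C1) used in the original proof. The example makes no claim about the particular line searches of [3], [4]. □

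**Remark. Weaker smoothness.** Lemmas 1, 2 and 4 remain valid if the Taylor remainder $L|h|^2$ is replaced by a bound $o(|h|)$, uniform in $\omega$ and locally uniform in $x$. For variant II it therefore suffices that $\mathcal G:\mathbb R^n\to\mathbf H_\infty$ be of class $C^1$. □

## V. CONCLUSION

Under the stated refinement conditions, convergence of both algorithms of [1] follows from the two inequalities of Lemma 1. Near a noncritical point, they give variant II a predicted decrease independent of the mesh, and variant I a predicted decrease of order at least $1/|\Omega|$. Comparing these decreases with the discretization error is all that the semi-infinite case requires.
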